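# A Zero-Sum Differential Game with Exit Time: Perron Solutions and Existence of the Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a zero-sum differential game that stops when the state leaves an arbitrary open set. The dynamics is locally Lipschitz with at most linear growth, and the Isaacs condition holds. The running cost is continuous, is bounded below by a positive constant, and may depend on the controls. The exit cost is continuous with values in $[0,+\infty]$, so a lifeline is allowed. The associated Dirichlet problem is not assumed to be solvable.

In the feedback formalization, the value is defined by thickening the terminal set and letting the thickness vanish. We prove that the lower and upper Perron solutions of the Dirichlet problem are the exact bounds for the players' guarantees over all thickenings. Hence the value exists at a position for every thickening if and only if the two Perron solutions agree there. We also prove that, for a Baire-generic smooth domain, they agree at almost every position. An example shows that for a particular domain the value can fail to exist on an open set.

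**Keywords:** differential game, exit time, lifeline, feedback strategies, Hamilton–Jacobi equation, Perron solution

## 1 Introduction

We consider an antagonistic game of two players specified by

- an open set $G\subset\mathbb R^d$, whose complement $M$ is the terminal set;
- a controlled system $\dot x=f(x,p,q)$;
- a running cost $g(x,p,q)\ge b>0$ and an exit cost $\sigma(x)\in[0,+\infty]$.

If $\tau$ is the moment at which the state leaves $G$, the first player pays the second
$$\int_0^\tau g(x(t),p(t),q(t))\,dt+\sigma(x(\tau)).$$
The part of $M$ where $\sigma=+\infty$ is the lifeline. Time-optimal games, with or without a lifeline, correspond to $g\equiv1$ and to exit costs equal to $0$ or $+\infty$ on $M$.

Such games go back to Isaacs [1]. For special dynamics they can be solved by geometric constructions, as in [2]. Another line of work describes the winning sets through stability and viability [3, 4].

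A third line, which we follow, uses the Dirichlet problem for the Hamilton–Jacobi equation. The time-optimal game is treated in this way in [5, 6]. For the time-optimal game with a lifeline, Munts and Kumkov studied the existence of the value [7] and identified it with the minimax solution under assumptions on the dynamics near the boundary [8]. Games with exit costs, decoupled dynamics and boundary controllability are considered in [9].

The closest work is that of Kolpakova [10]. There $g=g(x)$, and $M$ consists of a target with a Lipschitz exit cost and a lifeline at a positive distance from it. The main theorem of [10] gives the value and suboptimal feedback strategies *provided that the Dirichlet problem has a minimax solution*. This amounts to the existence of a subsolution that attains the boundary data continuously, the hypothesis that also underlies the envelope solutions of [6, 11]. It is restrictive: for instance, it forces the value to tend to $+\infty$ at every boundary point of the lifeline.

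We remove this hypothesis. As in [5, 10], the value is defined through neighbourhoods of $M$ that shrink to $M$, and we call such a family a thickening. Under assumptions A1–A5 below, we obtain two results.

1. **A necessary and sufficient condition** (Theorem 5). After the Kruzhkov transform, the players' guarantees always lie between the lower and upper Perron solutions, and suitable thickenings attain both bounds. So the value exists at $x_0$ for every thickening exactly when the Perron solutions agree at $x_0$. The existence theorem of [10] is a special case.
2. **Generic existence** (Theorem 8). Fix $f,g,\sigma$. For a Baire-generic smooth domain, the value exists at almost every position, for every thickening and also without thickening. No controllability or compatibility condition is imposed.

Both results allow running costs that depend on the controls, a case left open in [10]. An example shows that the value need not exist for the Euclidean thickening used in [10]. It also shows that, for this single thickening, the existence of the value is not determined by the Dirichlet problem.

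Several of our tools are classical. Perron classes and exhaustion of the domain come from potential theory [12], and were used for degenerate equations in [11]. The aiming rule of Sect. 5 is Subbotin's [5], also used in [10]. The functions $W^\pm_\varphi$ of Sect. 6 are game analogues of the extremal solutions of Barles and Perthame [13]. The new steps are the construction of extremal thickenings from a double obstacle problem, and a perturbation of the boundary built by induction on the level of the payoff.

Sect. 2 lists the assumptions, and Sect. 3 defines the value. Sect. 4 introduces the Perron solutions. In Sect. 5 we construct the strategies and prove the criterion. Generic domains are treated in Sect. 6.

## 2 Problem setting

The state obeys
$$\dot x(t)=f(x(t),p(t),q(t)),\qquad x(0)=x_0\in\mathbb R^d, \tag{1}$$
where the measurable controls $p(\cdot)$ and $q(\cdot)$ take values in compact sets $P$ and $Q$. The domain $G$ is any open set, possibly unbounded, and $M=\mathbb R^d\setminus G$. Throughout the paper we assume the following.

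- **A1.** The functions $f$ and $g$ are continuous on $\mathbb R^d\times P\times Q$, and $\|f(x,p,q)\|\le R_f(1+\|x\|)$ for some $R_f>0$.
- **A2.** The function $f$ is locally Lipschitz in $x$, uniformly in $(p,q)$.
- **A3.** For all $x,s\in\mathbb R^d$,
$$\min_{p\in P}\max_{q\in Q}\big[\langle s,f(x,p,q)\rangle+g(x,p,q)\big]=\max_{q\in Q}\min_{p\in P}\big[\langle s,f(x,p,q)\rangle+g(x,p,q)\big].$$
- **A4.** There is $b>0$ such that $g\ge b$.
- **A5.** The function $\sigma:\mathbb R^d\to[0,+\infty]$ is continuous.

For an open set $D$, put $\tau_D=\inf\{t\ge0:x(t)\notin D\}$ and
$$J_D=\int_0^{\tau_D}g(x(t),p(t),q(t))\,dt+\sigma(x(\tau_D)),$$
with $J_D=+\infty$ if $\tau_D=+\infty$. The first player minimizes and the second maximizes. We work with the Kruzhkov transforms
$$I_D=1-e^{-J_D},\qquad \psi=1-e^{-\sigma}.$$
Thus $\psi:\mathbb R^d\to[0,1]$ is continuous.

**Remark 1.** The game of [10] is included. There $M=M_1\cup M_2$, where the closed sets $M_1,M_2$ are at a positive distance. The exit cost is extended as a Lipschitz function near $M_1$ and as $+\infty$ near $M_2$. Tietze's theorem applied to $\psi$ gives A5.

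## 3 Feedback strategies and value function

We use the formalization of Krasovskii and Subbotin [3]. Feedback strategies are arbitrary maps $U:\mathbb R^d\to P$ and $V:\mathbb R^d\to Q$. A partition is a sequence $\Delta=\{0=t_0<t_1<\dots\}$ with $\inf_i(t_{i+1}-t_i)>0$, and $\operatorname{diam}\Delta=\sup_i(t_{i+1}-t_i)$.

Let $X(x_0,U,\Delta)$ be the set of processes (1) in which $p(t)=U(x(t_i))$ on $[t_i,t_{i+1})$ and $q(\cdot)$ is arbitrary. The set $X(x_0,V,\Delta)$ is defined symmetrically. The guarantees in the game on $D$ are
$$I_1^D(x_0)=\inf_U\limsup_{\operatorname{diam}\Delta\to0}\ \sup_{X(x_0,U,\Delta)}I_D,\qquad
I_2^D(x_0)=\sup_V\liminf_{\operatorname{diam}\Delta\to0}\ \inf_{X(x_0,V,\Delta)}I_D .$$
The sets $X(x_0,U,\Delta)$ and $X(x_0,V,\Delta)$ have a common element, so $I_2^D\le I_1^D$.

**Definition 1.** A *thickening* is a nondecreasing family of closed sets $(M^\varepsilon)_{\varepsilon>0}$ with $M\subset\operatorname{int}M^\varepsilon$ and $\bigcap_\varepsilon M^\varepsilon=M$. We write $G_\varepsilon=\mathbb R^d\setminus M^\varepsilon$ and
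$$I_1^0(x_0)=\limsup_{\varepsilon\to0}I_1^{G_\varepsilon}(x_0),\qquad I_2^0(x_0)=\liminf_{\varepsilon\to0}I_2^{G_\varepsilon}(x_0).$$
If these numbers are equal, the game has the *value* $\operatorname{Val}(x_0)=-\ln(1-I_1^0(x_0))$ for this thickening.

Note that $\operatorname{cl}G_\varepsilon\subset G$, and that each compact subset of $G$ lies in $G_\varepsilon$ for small $\varepsilon$. The *Euclidean thickening* $M^\varepsilon=\{\operatorname{dist}(\cdot,M)\le\varepsilon\}$ gives the value of [10].

## 4 Perron solutions for the Hamilton–Jacobi equation

Put
$$H(x,s,z)=\min_{p\in P}\max_{q\in Q}\big[\langle s,f(x,p,q)\rangle+(1-z)g(x,p,q)\big].$$
By A3 and scaling, the minimum and the maximum commute for $z<1$, and by continuity also for $z=1$. The Dirichlet problem of the game is
$$H(x,\nabla u,u)=0\ \text{ in }G,\qquad u=\psi\ \text{ on }\partial G. \tag{2}$$

Our sub- and supersolutions take values in $[0,1]$. Let $D^-$ and $D^+$ denote the Fréchet sub- and superdifferential. A lower semicontinuous (lsc) function $w$ is a *supersolution at $x$* if $H(x,s,w(x))\le0$ for all $s\in D^-w(x)$. An upper semicontinuous (usc) function $v$ is a *subsolution at $x$* if $H(x,s,v(x))\ge0$ for all $s\in D^+v(x)$. On open sets these viscosity notions agree with the minimax ones [5].

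**Definition 2.** Let $\mathcal U$ be the class of supersolutions $w$ in $G$ such that $\liminf_{G\ni x\to z}w(x)\ge\psi(z)$ for all $z\in\partial G$. Let $\mathcal L$ be the class of subsolutions $v$ in $G$ such that $\limsup_{G\ni x\to z}v(x)\le\psi(z)$ for all $z\in\partial G$. The *upper and lower Perron solutions* of (2) are
$$\overline u(x)=\inf_{w\in\mathcal U}w(x),\qquad \underline u(x)=\sup_{v\in\mathcal L}v(x).$$

We do not pass to semicontinuous envelopes in this definition.

A function is automatically a supersolution where it equals $1$, and a subsolution where it equals $0$. Indeed, only $s=0$ has to be tested at such points. In particular $1\in\mathcal U$ and $0\in\mathcal L$.

Let $\ell(x)=1+\frac b{3R_f}\ln(1+\|x\|^2)$. Then $|\langle\nabla\ell,f\rangle|\le b\le \ell g$, so $H(x,s+\eta\nabla\ell,z+\eta\ell)\le H(x,s,z)$ for $\eta>0$. Put
$$w^{+\eta}=\min\{1,w+\eta\ell\},\qquad v^{-\eta}=\max\{0,v-\eta\ell\}.$$
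It follows that $w^{+\eta}$ is a supersolution at each point where $w$ is one, and $v^{-\eta}$ is a subsolution at each point where $v$ is one.

We use two standard facts.

- **Stability** [14, Sect. 6]. Let $w_n$ be lsc, $w(x)=\liminf_{n\to\infty,\,y\to x}w_n(y)$ and $s\in D^-w(x)$. Along a subsequence there are $x_n\to x$ and $s_n\in D^-w_n(x_n)$ with $s_n\to s$ and $w_n(x_n)\to w(x)$. For an increasing sequence, $w$ is the pointwise limit. For a decreasing sequence, it is the lsc envelope of the limit. The symmetric statement holds for usc functions.
- **Perron's method** [15]. Let $F$ be continuous, and let $\chi\le\omega$ be a continuous viscosity subsolution and supersolution of $F(x,u,\nabla u)=0$. Then there is $u$ with $\chi\le u\le\omega$ whose usc envelope $u^*$ satisfies $F\le0$ and whose lsc envelope $u_*$ satisfies $F\ge0$ in the viscosity sense.

The next lemma is a comparison argument that also locates the point at which comparison breaks down.

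**Lemma 1.** *Let $v,w:\mathbb R^d\to[0,1]$ be usc and lsc respectively, with $\{w<1\}$ contained in a closed ball $B$. Let $\Sigma_1,\Sigma_2\subset\mathbb R^d\times[0,1]$ be closed. Assume that $w$ is a supersolution at $x$ whenever $(x,w(x))\notin\Sigma_1$, and that $v$ is a subsolution at $x$ whenever $(x,v(x))\notin\Sigma_2$. Let $m<1$ and $c>0$ satisfy*
$$2c\operatorname{diam}B\max_{B\times P\times Q}\|f\|<b(1-m). \tag{3}$$
*If $w(x_0)\le m$ and $v(x_0)>w(x_0)$, then there is $\bar x$ such that*
$$w(\bar x)+c\|\bar x-x_0\|^2\le w(x_0),\qquad v(\bar x)-w(\bar x)\ge v(x_0)-w(x_0), \tag{4}$$
*and either $(\bar x,w(\bar x))\in\Sigma_1$ or $(\bar x,v(\bar x))\in\Sigma_2$.*

*Proof.* Put $r(y)=\max\{0,\,w(y)+c\|y-x_0\|^2-w(x_0)\}$. The set $Z=\{r=0\}$ is compact and contains $x_0$. Let $S=\max_Z(v-w)>0$. For $\alpha>0$, let $(x_\alpha,y_\alpha)$ maximize
$$\Psi_\alpha(x,y)=v(x)-w(y)-\frac{\|x-y\|^2+r(y)^2}{2\alpha}.$$
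The maximum is at least $S$, so $\|x_\alpha-y_\alpha\|^2+r(y_\alpha)^2\le2\alpha$. Along a sequence $\alpha\to0$, both points tend to some $\bar x\in Z$, and
$$S\le\liminf\Psi_\alpha(x_\alpha,y_\alpha)\le\limsup\,[v(x_\alpha)-w(y_\alpha)]\le v(\bar x)-w(\bar x)\le S.$$
Hence (4) holds. Moreover, $\|x_\alpha-y_\alpha\|^2/\alpha\to0$, $v(x_\alpha)\to v(\bar x)$ and $w(y_\alpha)\to w(\bar x)$.

Suppose that neither alternative holds. Then, for small $\alpha$, $v$ is a subsolution at $x=x_\alpha$ and $w$ is a supersolution at $y=y_\alpha$. Put $s=(x-y)/\alpha$ and $t=r(y)/\alpha\ge0$. Since $s\in D^+v(x)$, we have $H(x,s,v(x))\ge0$.

The point $y$ minimizes a $C^1$ function of the pair $(y,w(y))$. Its derivative in the second argument is at least $1$, and equals $1+t$ at the minimizer. By the implicit function theorem,
$$\frac{s-2tc(y-x_0)}{1+t}\in D^-w(y).$$
So there is $p$ such that, for all $q$, with $f$ and $g$ evaluated at $(y,p,q)$,
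$$\langle s,f\rangle+(1-w(y))g+t\big[(1-w(y))g-2c\langle y-x_0,f\rangle\big]\le0.$$
By (3), the bracket is nonnegative for small $\alpha$. Thus $H(y,s,w(y))\le0$. If $\lambda$ is a Lipschitz constant of $f$ near $\bar x$, then
$$0\le H(x,s,v(x))-H(y,s,w(y))\le\lambda\frac{\|x-y\|^2}{\alpha}+\max_{p,q}|g(x,p,q)-g(y,p,q)|-b\,[v(x)-w(y)].$$
The right-hand side tends to $-bS<0$, a contradiction. ∎

Next we solve a double obstacle problem. Informally, the first player may stop the game where $\kappa=1$, and the second player may stop it where $\kappa'=1$.

**Proposition 2.** *Let $\kappa,\kappa':\mathbb R^d\to[0,1]$ be continuous, and put $\omega=1-\kappa(1-\psi)$ and $\chi=\kappa'\psi$. There is a continuous function $W=W[\kappa,\kappa']$ on $\mathbb R^d$ with the following properties.*

1. *$\chi\le W\le\omega$. In particular, $W\le\psi$ where $\kappa=1$, and $W\ge\psi$ where $\kappa'=1$.*
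2. *$W$ is a supersolution at $x$ if $\kappa(x)=0$ or $W(x)<\psi(x)$. It is a subsolution at $x$ if $\kappa'(x)=0$ or $W(x)>\psi(x)$.*
3. *Call a usc $v\le\omega$ a lower function if it is a subsolution wherever $v>\chi$. Call an lsc $w\ge\chi$ an upper function if it is a supersolution wherever $w<\omega$. Then $v\le W\le w$ for all lower functions $v$ and upper functions $w$.*
4. *$W[\kappa,\kappa']$ is nonincreasing in $\kappa$ and nondecreasing in $\kappa'$.*

*Proof.* Let $v$ be a lower function and $w$ an upper function. Suppose that $v>w^{+\eta}$ at some point. Apply Lemma 1 to $v$ and $w^{+\eta}$ with $\Sigma_1=\{(x,z):z\ge\omega(x)\}$ and $\Sigma_2=\{(x,z):z\le\chi(x)\}$. At $\bar x$ we have $v>w^{+\eta}$, and also $w^{+\eta}\ge\omega\ge v$ or $v\le\chi\le w^{+\eta}$. This is impossible. Letting $\eta\to0$ gives $v\le w$.

Since $\chi\le\psi\le\omega$, the functions $\chi$ and $\omega$ are a viscosity subsolution and supersolution of
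$$\max\{u-\omega,\ \min\{u-\chi,\,-H(x,\nabla u,u)\}\}=0.$$
Perron's method gives $u$ between them such that $u^*$ is a lower function and $u_*$ is an upper function. Hence $u^*\le u_*$. So $W=u$ is continuous and is both a lower and an upper function. This proves 1 and 3.

It also proves 2. Here, if $\kappa(x)=0$, then either $W(x)<\omega(x)$ or $W(x)=1$, and similarly for $\kappa'$. Finally, a lower function remains one when both obstacles are raised, which gives 4. ∎

Put $\kappa_n=\max\{0,1-n\operatorname{dist}(\cdot,M)\}$ and $W_{n,k}=W[\kappa_n,\kappa_k]$. These functions increase in $n$ and decrease in $k$.

**Proposition 3.**

1. *Let $\kappa:\mathbb R^d\to[0,1]$ be continuous and equal to $1$ on $M$. Then the restrictions to $G$ of $\sup_nW[\kappa_n,\kappa]$ and $\inf_kW[\kappa,\kappa_k]$ belong to $\mathcal U$ and $\mathcal L$ respectively.*
2. *Let $v\in\mathcal L$, $w\in\mathcal U$ and $\eta>0$. Then $v^{-\eta}\le\psi\le w^{+\eta}$ outside a compact subset of $G$. Moreover, $v^{-\eta}\le W_{n,k}$ for large $n$ and all $k$, and $W_{n,k}\le w^{+\eta}$ for large $k$ and all $n$.*
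3. *In $G$ we have $\underline u=\sup_n\inf_kW_{n,k}\le\inf_k\sup_nW_{n,k}=\overline u$.*

*Proof.* The function $W[\kappa_n,\kappa]$ is a supersolution in $\{\operatorname{dist}(\cdot,M)>1/n\}$. By stability, the increasing limit is a supersolution in $G$. It is at least $\kappa\psi$, so it satisfies the boundary condition. The other half of 1 is symmetric.

Extend $v$ by $\psi$ on $M$; the extension is usc. The set $K=\{v-\eta\ell\ge\psi\}$ is closed, bounded and disjoint from $M$, and $v^{-\eta}\le\psi$ outside $K$. Once $\kappa_n$ vanishes on $K$, the function $v^{-\eta}$ is a lower function for the pair $(\kappa_n,\kappa_k)$, whatever $k$ is. The argument for $w$ is symmetric. This proves 2, and 3 follows from 1 and 2. ∎

## 5 Construction of suboptimal strategies and a criterion for the value

We first turn sub- and supersolutions into strategies. The penalty function in the proof is taken from [5].

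**Proposition 4.** *Let $D$ and $\Omega$ be open sets with $\operatorname{cl}D\subset\Omega$. Let $C\subset D$ be compact and let $\eta>0$.*

1. *If $w$ is a supersolution in $\Omega$ and $w\ge\psi$ on $\partial D$, there are $U$ and $\delta_0>0$ such that $I_D\le w(x_0)+\eta$ on $X(x_0,U,\Delta)$ whenever $x_0\in C$ and $\operatorname{diam}\Delta\le\delta_0$.*
2. *If $v$ is a subsolution in $\Omega$ and $v\le\psi$ on $\partial D$, there are $V$ and $\delta_0>0$ such that $I_D\ge v(x_0)-\eta$ on $X(x_0,V,\Delta)$ whenever $x_0\in C$ and $\operatorname{diam}\Delta\le\delta_0$.*

*In particular, $I_1^D\le w$ and $I_2^D\ge v$ in $D$.*

*Proof.* Choose $\theta>0$ with $e^{-b\theta}\le\eta/4$. By A1, all motions from $C$ stay in a closed ball $B$ up to time $\theta$. Put $Z=B\cap\operatorname{cl}D$, and let $Z'\subset\Omega$ be a compact neighbourhood of $Z$. Let $\lambda>0$ be a Lipschitz constant of $f$ on $Z'$, and put
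$$\pi_\alpha(h)=\alpha^{-1}\big(\alpha^{2/\nu}+\|h\|^2\big)^\nu,\qquad\nu=\frac b{2\lambda}.$$
Then
$$\pi_\alpha(0)=\alpha,\qquad\pi_\alpha(h)\ge\|h\|^{2\nu}/\alpha,\qquad\lambda\|h\|\,\|\nabla\pi_\alpha(h)\|\le b\,\pi_\alpha(h). \tag{5}$$

For $x\in Z$, define $\hat w(x)=\min_{y\in Z'}[w(y)+\pi_\alpha(x-y)]$, and let $y(x)$ be a minimizer. By (5), we have $w(y(x))\le\hat w(x)\le w(x)+\alpha$ and $\|x-y(x)\|^{2\nu}\le\alpha(1+\alpha)$. Fix $\alpha\le\eta/4$ so small that $y(x)\in\operatorname{int}Z'$ and
$$|g(x,p,q)-g(y(x),p,q)|\le\frac\eta{8\theta}\ \text{ on }Z\times P\times Q,\qquad\hat w\ge\psi-\frac\eta4\ \text{ on }B\cap\partial D. \tag{6}$$
The last inequality can be achieved because $w$ is lsc, $\psi$ is continuous, and $w\ge\psi$ on the compact set $B\cap\partial D$.

For $y=y(x)$, the vector $s=\nabla\pi_\alpha(x-y)$ belongs to $D^-w(y)$. We can therefore choose $U(x)$ so that
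$$\langle s,f(y,U(x),q)\rangle+(1-w(y))\,g(y,U(x),q)\le0\quad\text{for all }q\in Q. \tag{7}$$
Outside $Z$ the strategy is arbitrary. Put
$$\Phi(x,y,z,p,q)=\langle\nabla\pi_\alpha(x-y),f(x,p,q)\rangle+\big(1-z-\pi_\alpha(x-y)\big)g(x,p,q).$$
By (5)–(7), for $y=y(x)$ and all $q$,
$$\Phi(x,y,w(y),U(x),q)\le\lambda\|s\|\,\|x-y\|+\frac\eta{8\theta}-b\,\pi_\alpha(x-y)\le\frac\eta{8\theta}.$$

Consider a process in $X(x_0,U,\Delta)$ with $x_0\in C$. Put $T=\min\{\tau_D,\theta\}$ and $E(t)=\exp(-\int_0^tg)$. For $t_i<T$, let $y_i=y(x(t_i))$ and $z_i(t)=w(y_i)+\pi_\alpha(x(t)-y_i)$.

The function $\Phi$ is uniformly continuous on $Z\times Z'\times[0,1]\times P\times Q$, and $f$ is bounded on $Z\times P\times Q$. Hence there is $\delta_0>0$, independent of the process, such that $\operatorname{diam}\Delta\le\delta_0$ implies
$$\frac d{dt}\big[1-E(t)(1-z_i(t))\big]=E(t)\,\Phi\big(x(t),y_i,w(y_i),U(x(t_i)),q(t)\big)\le\frac\eta{4\theta}$$
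for almost all $t\in[t_i,t_{i+1}]\cap[0,T]$. We have $\hat w(x(t))\le z_i(t)$, with equality at $t=t_i$. Summing over the steps gives
$$1-E(T)\big(1-\hat w(x(T))\big)\le\hat w(x_0)+\frac\eta4\le w(x_0)+\frac\eta2. \tag{8}$$
If $\tau_D\le\theta$, then $I_D=1-E(T)(1-\psi(x(T)))$. By (6), this exceeds the left-hand side of (8) by at most $\eta/4$. If $\tau_D>\theta$, the left-hand side of (8) is at least $1-e^{-b\theta}\ge I_D-\eta/4$. This proves 1.

For 2, put $\hat v(x)=\max_{y\in Z'}[v(y)-\pi_\alpha(x-y)]$. For small $\alpha$, a maximizer $y$ satisfies $s=-\nabla\pi_\alpha(x-y)\in D^+v(y)$. By A3 we can choose $V(x)$ so that
$$\langle s,f(y,p,V(x))\rangle+(1-v(y))\,g(y,p,V(x))\ge0\quad\text{for all }p\in P.$$
The same computation, with $-\pi_\alpha$ in place of $\pi_\alpha$ and the inequalities reversed, gives
$$1-E(T)\big(1-\hat v(x(T))\big)\ge v(x_0)-\frac\eta2.$$
If $\tau_D\le\theta$, we use $\hat v\le\psi+\eta/4$ on $B\cap\partial D$. If $\tau_D>\theta$, then $I_D\ge1-e^{-b\theta}\ge v(x_0)-\eta/4$. ∎

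We can now prove the main result.

**Theorem 5.** *Assume A1–A5, and let $G$ be any open set.*

1. *For every thickening, $\underline u\le I_2^0\le I_1^0\le\overline u$ everywhere in $G$.*
2. *Let $\mu$ be a Borel probability measure on $G$. For each of the following three statements, there is a thickening for which it holds $\mu$-almost everywhere:*
$$\text{(a) } I_2^0=I_1^0=\overline u;\qquad\text{(b) } I_2^0=I_1^0=\underline u;\qquad\text{(c) } I_2^0=\underline u\ \text{ and }\ I_1^0=\overline u.$$
3. *The game has a value at $x_0\in G$ for every thickening if and only if $\underline u(x_0)=\overline u(x_0)$. In that case $\operatorname{Val}(x_0)=-\ln(1-\overline u(x_0))$ for all thickenings.*

*Proof.* Let $w\in\mathcal U$ and $\eta>0$. By Proposition 3, $w^{+\eta}\ge\psi$ on $\partial G_\varepsilon$ for small $\varepsilon$. Proposition 4 with $D=G_\varepsilon$ and $\Omega=G$ gives $I_1^0\le w+\eta\ell$. Hence $I_1^0\le\overline u$. Symmetrically, $I_2^0\ge\underline u$. This proves 1.

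To prove 2, fix $\eta>0$ and a set $K\subset G$ that is closed in $\mathbb R^d$. We construct open sets $D^\pm\supset K$ with $\operatorname{cl}D^\pm\subset G$ such that each of the inequalities
$$I_2^{D^+}\ge\overline u-2\eta\ell,\qquad I_1^{D^-}\le\underline u+2\eta\ell \tag{9}$$
holds on $K$ outside a set of $\mu$-measure at most $\eta$.

Take a continuous $\beta:\mathbb R^d\to[0,1]$ with $\beta=0$ on $K$ and $\beta=1$ on $M$. Put $\kappa=\max\{0,2\beta-1\}$. By Proposition 3, the increasing limit of $W[\kappa_n,\kappa]$ is at least $\overline u$. Choose $n$ so that $W=W[\kappa_n,\kappa]$ satisfies $W\ge\overline u-\eta$ outside a set of measure at most $\eta$. Define
$$D^+=\{\beta<1/3\}\cup\{W>\psi+\eta\},\qquad\Omega=\{\beta<1/2\}\cup\{W>\psi\}.$$
Since $W=\psi$ on $M$, we have $K\subset D^+\subset\operatorname{cl}D^+\subset\Omega\subset G$. By Proposition 2, $W$ is a subsolution in $\Omega$, and hence so is $W^{-\eta}$. Also $W^{-\eta}\le\psi$ outside $D^+$. Proposition 4 gives $I_2^{D^+}\ge W-\eta\ell$ in $D^+$, which yields the first inequality in (9).

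For the second inequality, choose $k$ so that $W=W[\kappa,\kappa_k]$ satisfies $W\le\underline u+\eta$ outside a set of measure at most $\eta$. Define
$$D^-=\{\beta<1/3\}\cup\{W<\psi-\eta\},\qquad\Omega=\{\beta<1/2\}\cup\{W<\psi\}.$$
Then $W^{+\eta}$ is a supersolution in $\Omega$ and is at least $\psi$ outside $D^-$. Proposition 4 gives $I_1^{D^-}\le W+\eta\ell$ in $D^-$.

Now put $D_0=\varnothing$. For $j\ge1$, let $D_j$ be one of the sets $D^\pm$ constructed for
$$K=\operatorname{cl}D_{j-1}\cup\{\operatorname{dist}(\cdot,M)\ge1/j\},\qquad\eta=2^{-j}.$$
The sets $M^\varepsilon=\mathbb R^d\setminus D_{\lceil1/\varepsilon\rceil}$ form a thickening. By the Borel–Cantelli lemma, at $\mu$-almost every point the corresponding inequality in (9) holds for all large $j$. In view of 1, we obtain (a) by always choosing $D^+$, (b) by always choosing $D^-$, and (c) by alternating.

Statement 3 follows from 1 and from 2(c) with $\mu$ the Dirac measure at $x_0$. ∎

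When $\underline u(x_0)=\overline u(x_0)$, the proof of statement 1 also supplies suboptimal strategies for every small $\varepsilon$. They are the strategies of Proposition 4 built from $w^{+\eta}$ and $v^{-\eta}$, where $w\in\mathcal U$ and $v\in\mathcal L$ are nearly extremal at $x_0$.

**Corollary 6.** *Assume A1–A5 and one of the following conditions.*

- *$(B^-)$ For all $z\in\partial G$ and $\eta>0$ there is $v\in\mathcal L$ with $\liminf_{x\to z}v(x)\ge\psi(z)-\eta$.*
- *$(B^+)$ For all $z\in\partial G$ and $\eta>0$ there is $w\in\mathcal U$ with $\limsup_{x\to z}w(x)\le\psi(z)+\eta$.*

*Then the value exists at every point of $G$, for every thickening. Its Kruzhkov transform is the least element of $\mathcal U$ under $(B^-)$, and the greatest element of $\mathcal L$ under $(B^+)$.*

*Proof.* Assume $(B^-)$. Let $w_n$ be the lsc envelope of $\inf_kW_{n,k}$. By stability, $w_n$ is a supersolution in $\{\operatorname{dist}(\cdot,M)>1/n\}$, and the increasing limit $w=\sup_nw_n$ is a supersolution in $G$. By Proposition 3, $w\le\underline u$.

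Fix $z$ and $\eta$, and take $v$ from $(B^-)$. For large $n$ we have $\inf_kW_{n,k}\ge v-\eta\ell$ in $G$. Hence $w_n\ge\psi(z)-2\eta-\eta\ell(z)$ at all points of $G$ near $z$. As $\eta$ is arbitrary, $w\in\mathcal U$. Thus $\overline u\le w\le\underline u$, and Theorem 5 applies. The case $(B^+)$ is symmetric. ∎

**Remark 2.** The hypothesis of [10] provides a bounded subsolution $v$ that attains $\psi$ continuously on $\partial G$. We have $v\le1$, since a maximum of $v-\eta\ell$ greater than $1$ would lie in $G$ and violate the subsolution inequality. So $\max\{v,0\}$ verifies $(B^-)$, and Corollary 6 contains the existence theorem of [10]. For the equation alone, this half of the corollary is close to results of [5, 6, 11].

**Remark 3.** Condition $(B^+)$ requires nothing on the lifeline, where one takes $w\equiv1$. At a point $z$ with $\sigma(z)<+\infty$, it is enough that some closed ball with centre $a$ meets $\operatorname{cl}G$ only at $z$ and
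$$\min_p\max_q\langle z-a,f(z,p,q)\rangle<0.$$
Indeed, put $w(x)=\min\{1,\psi(z)+\eta+L(\|x-a\|-\|z-a\|)\}$. As $L\to\infty$, the set $\{w<1\}\cap\operatorname{cl}G$ lies in arbitrarily small neighbourhoods of $z$. There $w\ge\psi$ and $H(x,\nabla w,w)\le0$ for large $L$, so $w\in\mathcal U$. Thus this advantage of the first player on the target gives the value for an arbitrary lifeline.

**Example.** In $\mathbb R^2$, take the target $M_1=[5,6]\times(-\infty,0]$ and the lifeline $M_2=[1,2]\times(-\infty,0]$. Let $g\equiv1$, and let $\sigma$ be continuous with $\sigma=+\infty$ for $x_1\le3$ and $\sigma=0$ for $x_1\ge4$. For $\vartheta\in\{0,1\}$, consider
$$\dot x_1=1,\qquad\dot x_2=\max\{0,-x_1\}\,p_1+\vartheta\,a(x_1)(p_2+q),\qquad p_1,p_2,q\in[-1,1],$$
where $a(t)=\sin2\pi t$ on $[3,4]$ and $a=0$ elsewhere. Assumptions A1–A5 hold, and both games have the Hamiltonian
$$H=s_1-\max\{0,-x_1\}\,|s_2|+1-z.$$

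Use the Euclidean thickening with $\varepsilon<1$, and start at $(x_1^0,x_2^0)$ with $x_1^0<-2$ and $|x_2^0|<1$. The coordinate $x_2$ equals a constant $y$ for $0\le x_1\le3$, and a constant $y'$ for $x_1\ge4$. The first player can produce any $y\in[-1,1]$. The payoff is finite exactly when $y'\le\varepsilon<y$, and then it is at most $5-x_1^0$.

If $\vartheta=0$, then $y'=y$. The value exists and equals $+\infty$.

Let $\vartheta=1$. Against any $U$, the control $q=-p_2$ gives $y'=y$, so $I_1^0=1$. Against any $V$, take an arbitrarily fine partition in which the moment when $x_1=7/2$ is the midpoint of a step. Let the first player use $p_2=-\operatorname{sign}a(x_1)$ on this step and $p_2=-q$ on the others. On this step $q$ is constant and $a$ has mean zero. Hence $y'=y-\gamma$, where $\gamma>0$ is the integral of $|a|$ over the step. Choosing $\varepsilon<y<\min\{1,\varepsilon+\gamma\}$, we obtain
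$$I_2^0\le1-e^{x_1^0-5}<1=I_1^0.$$

So the value fails to exist on an open set of positions, and the hypothesis of [10] cannot simply be deleted. The two games share the same problem (2). Hence no condition on (2) alone can characterize the existence of the value for the Euclidean thickening.

The example also shows that $(B^-)$ and $(B^+)$ cannot be mixed from point to point: $v\equiv0$ serves on the target, and $w\equiv1$ serves on the lifeline.

## 6 Existence of the value for a generic domain

Conditions $(B^\pm)$ can both fail in a way that survives perturbation. Take $\dot x=1$, $g\equiv1$ and $G=(0,1)\cup(2,3)$, with $\sigma=+\infty$ near $0$ and $3$, and $\sigma=0$ near $1$ and $2$. Then $(B^-)$ fails at $0$ and $(B^+)$ fails at $2$, and this persists if the endpoints are moved slightly.

Passing to parallel domains does not help either. In the Example, the value fails to exist for every domain $\{\operatorname{dist}(\cdot,M)>r\}$ with $0\le r<1$. We show that the criterion of Theorem 5 is nevertheless satisfied generically, at almost every position.

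Fix $f,g,\sigma$ and $k\in\{0,1,\dots,\infty\}$. Let $\mathcal X=C_b^k(\mathbb R^d)$ be the space of functions with bounded continuous derivatives up to order $k$, with its usual complete metrizable topology. To $\varphi\in\mathcal X$ we assign the domain $G(\varphi)=\{\varphi>0\}$.

Write $[t]_0^1=\min\{1,\max\{0,t\}\}$. For $h>0$, put
$$\kappa_h^+=[2-\varphi/h]_0^1,\qquad\kappa_h^-=[-1-\varphi/h]_0^1,$$
$$W^-_{\varphi,h}=W[\kappa_h^+,\kappa_h^-],\qquad W^+_{\varphi,h}=W[\kappa_h^-,\kappa_h^+].$$
We have $\kappa_h^-\le\kappa_h^+$. As $h\downarrow0$, $\kappa_h^+$ decreases and $\kappa_h^-$ increases. So $W^-_{\varphi,h}$ increases to an lsc function $W^-_\varphi$, and $W^+_{\varphi,h}$ decreases to a usc function $W^+_\varphi\ge W^-_\varphi$. These functions have four properties.

**(W1)** *$W^-_\varphi=W^+_\varphi=\psi$ on $\{\varphi<0\}$.* At such a point, $\kappa_h^\pm=1$ for small $h$.

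**(W2)** *$W^-_\varphi$ is a supersolution at $x$ unless $\varphi(x)\le0$ and $W^-_\varphi(x)\ge\psi(x)$. Likewise, $W^+_\varphi$ is a subsolution at $x$ unless $\varphi(x)\le0$ and $W^+_\varphi(x)\le\psi(x)$.* This follows from statement 2 of Proposition 2 and stability.

**(W3)** *If $\|\varphi'-\varphi\|_\infty\le h/2$, then $W^-_{\varphi,h}\le W^-_{\varphi'}\le W^+_{\varphi'}\le W^+_{\varphi,h}$.* Let $h'\le h/4$. Then $\varphi'<2h'$ implies $\varphi<h$, and $\varphi<-h$ implies $\varphi'<-2h'$. So passing from $(\varphi,h)$ to $(\varphi',h')$ lowers $\kappa^+$ and raises $\kappa^-$. Statement 4 of Proposition 2 now applies.

**(W4)** *Let $\rho$ be lsc and $W^+_\varphi<\rho$ on a compact set $K$. Then $W^+_{\varphi'}<\rho$ on $K$ for all $\varphi'$ uniformly close to $\varphi$.* The compact sets $K\cap\{W^+_{\varphi,h}\ge\rho\}$ decrease to the empty set as $h\downarrow0$. So one of them is empty, and (W3) applies.

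The function $W^-_\varphi$ resolves every grazing contact with the boundary in favour of the first player, and $W^+_\varphi$ resolves it against him. The key step is that an arbitrarily small smooth deformation makes up for the difference.

**Proposition 7.** *Let $\varphi\in\mathcal X$ and $0<\eta<1$. Every neighbourhood of zero in $\mathcal X$ contains a function $\xi\in C_c^\infty(\mathbb R^d)$ such that*
$$W^+_{\varphi+\xi}\le W^-_\varphi+3\eta\ell\quad\text{on }\mathbb R^d.$$

*Proof.* Put $w=(W^-_\varphi)^{+\eta}$. Then $w\ge\eta$, and $\{w<1\}$ lies in a closed ball $B$. By (W1), $w\ge\psi$ on $\{\varphi<0\}$. By (W2), $w$ is a supersolution at $x$ unless $\varphi(x)\le0$ and $w(x)\ge\psi(x)$.

Choose $c$ satisfying (3) with $m=1-\eta$. Choose an integer $N$ so large that $\gamma=(1-\eta)/N\le\eta/2$ and
$$|\psi(x)-\psi(y)|\le\eta\quad\text{for }x,y\in B\text{ with }c\|x-y\|^2\le\gamma. \tag{10}$$
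Put $m_j=j\gamma$ and $R_j=\{w\le m_j\}$ for $0\le j\le N$. These sets are compact, and $R_0=\varnothing$.

We construct functions $\xi_j\in C_c^\infty(\mathbb R^d)$ and compact sets $C_j$ such that

- $(a_j)$ $W^+_{\varphi+\xi_j}<w+2\eta$ on $R_j$;
- $(b_j)$ $W^+_{\varphi+\xi_j}<\psi+2\eta$ on $C_j$, and $\xi_j\le0$ outside $C_j$;
- $(c_j)$ $\xi_j\ge0$ on $\{\psi\ge m_j+\eta\}$.

Start with $\xi_0=0$ and $C_0=\varnothing$. Suppose that $\xi_j$ and $C_j$ are given, with $j<N$. Put
$$A=R_{j+1}\cap\{\psi\ge m_{j+1}+\eta\}.$$
Call $\xi\in C_c^\infty(\mathbb R^d)$ *admissible* if, with $v=W^+_{\varphi+\xi}$,
$$v<w+2\eta\ \text{ on }R_j,\qquad v<\psi+2\eta\ \text{ on }C_j,\qquad\xi<\xi_j\ \text{ on }R_{j+1}\cap\{\psi\le m_{j+1}\}.$$

**Claim.** *Let $\xi$ be admissible, and let $x_0\in R_{j+1}$ satisfy $v(x_0)\ge w(x_0)+2\eta$. Then $v(x_0)<\psi(x_0)+2\eta$, and $\xi\le0$ at some point of $A$.*

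To prove the Claim, apply Lemma 1 with
$$\Sigma_1=\{(x,z):\varphi(x)\le0,\ z\ge\psi(x)\},\qquad\Sigma_2=\{(x,z):\varphi(x)+\xi(x)\le0,\ z\le\psi(x)\}.$$
We obtain $\bar x\in R_{j+1}$ with
$$v(\bar x)\ge w(\bar x)+2\eta. \tag{11}$$
By admissibility, $\bar x\notin R_j$. Hence (4) gives $c\|\bar x-x_0\|^2\le w(x_0)-w(\bar x)<\gamma$.

Suppose that the first alternative of Lemma 1 holds, so that $\varphi(\bar x)\le0$ and $\psi(\bar x)\le w(\bar x)\le m_{j+1}$. If $\bar x\in C_j$, then $v(\bar x)<\psi(\bar x)+2\eta$. If $\bar x\notin C_j$, then $\xi(\bar x)<\xi_j(\bar x)\le0$, so $v(\bar x)=\psi(\bar x)$ by (W1). Both cases contradict (11).

Thus the second alternative holds: $\varphi(\bar x)+\xi(\bar x)\le0$ and $v(\bar x)\le\psi(\bar x)$. By (11),
$$\psi(\bar x)\ge w(\bar x)+2\eta>m_j+2\eta>m_{j+1}+\eta,$$
so $\bar x\in A$. Since $w(\bar x)<\psi(\bar x)$, we have $\varphi(\bar x)\ge0$, and therefore $\xi(\bar x)\le0$. Finally, (4) and (10) give
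$$v(x_0)\le v(\bar x)+w(x_0)-w(\bar x)<\psi(\bar x)+\gamma<\psi(x_0)+2\eta.$$
This proves the Claim.

*Step 1: enlarge the terminal set where exit is cheap.* Take $\zeta\in C_c^\infty(\mathbb R^d)$, $\zeta\ge0$, positive on $R_{j+1}\cap\{\psi\le m_{j+1}\}$ and supported in $\{\psi<m_{j+1}+\eta\}$. By $(a_j)$, $(b_j)$ and (W4), the function $\xi'=\xi_j-t\zeta$ is admissible for all small $t>0$. Fix such a $t$, and put $v'=W^+_{\varphi+\xi'}$. Then
$$v'<\psi+2\eta\quad\text{on }A. \tag{12}$$
Where $v'<w+2\eta$, this holds because $w<\psi$ on $A$. At the other points of $A$ it follows from the Claim.

*Step 2: shrink the terminal set near $A$.* By (12), the open set $\{v'<\psi+2\eta\}\cap\{\psi>m_{j+1}\}$ contains the compact set $A$. Take $\zeta'\in C_c^\infty(\mathbb R^d)$, $\zeta'\ge0$, supported in this open set and positive on $A$. Put
$$\xi_{j+1}=\xi'+t'\zeta',\qquad C_{j+1}=C_j\cup\operatorname{supp}\zeta'.$$
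By (W4), for all small $t'>0$ the function $\xi_{j+1}$ is admissible and satisfies $(b_{j+1})$.

On $\{\psi\ge m_{j+1}+\eta\}$ we have $\zeta=0$ and $\xi_j\ge0$, so $\xi_{j+1}\ge t'\zeta'$ there. This gives $(c_{j+1})$, and it also shows that $\xi_{j+1}>0$ on $A$. The second conclusion of the Claim is thus impossible for $\xi_{j+1}$. Hence $(a_{j+1})$ holds, and the induction is complete.

The number $N$ was fixed beforehand, and each of the $2N$ coefficients $t,t'$ can be taken arbitrarily small. So $\xi=\xi_N$ can be placed in any neighbourhood of zero. We have $W^+_{\varphi+\xi}<w+2\eta$ on $R_N$ by $(a_N)$, and outside $R_N$ because $w+2\eta>1$ there. It remains to note that $w+2\eta\le W^-_\varphi+3\eta\ell$. ∎

**Theorem 8.** *Let $f,g,\sigma$ satisfy A1–A5, and let $k\in\{0,1,\dots,\infty\}$. For every $\varphi$ in a dense $G_\delta$ subset of $C_b^k(\mathbb R^d)$, the domain $G=G(\varphi)$ contains a $G_\delta$ set $Y$, with $G\setminus Y$ of Lebesgue measure zero, such that the following hold.*

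1. *On $Y$ we have $\underline u=\overline u=I_1^G=I_2^G$. Thus, at each point of $Y$, the game has the same value for every thickening and for the exact exit time $\tau_G$.*
2. *The function $\overline u$ is continuous at each point of $Y$.*
3. *For every compact $C\subset Y$ and $\eta>0$, there are strategies $U$ and $V$ that guarantee $I_G\le\overline u(x_0)+\eta$ and $I_G\ge\overline u(x_0)-\eta$ respectively, for all $x_0\in C$ and all sufficiently fine partitions.*

*Proof.* Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$, and put
$$\Gamma(\varphi)=\int(W^+_\varphi-W^-_\varphi)\,d\mu\ge0.$$
By (W3) and dominated convergence, $\Gamma$ is usc on $\mathcal X$. So the sets $\{\Gamma<1/n\}$ are open.

They are also dense. Given $\varphi$ and $\eta\in(0,1)$, choose $h$ with $\int(W^-_\varphi-W^-_{\varphi,h})\,d\mu<\eta$. Take an arbitrarily small $\xi$ from Proposition 7 with $\|\xi\|_\infty\le h/2$. By (W3),
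$$\Gamma(\varphi+\xi)\le\int\big(W^-_\varphi+3\eta\ell-W^-_{\varphi,h}\big)\,d\mu\le\eta\Big(1+3\int\ell\,d\mu\Big).$$
By Baire's theorem, $\{\Gamma=0\}$ is a dense $G_\delta$ set.

Let $\Gamma(\varphi)=0$, and put $Y=G\cap\{W^+_\varphi=W^-_\varphi\}$. Then $G\setminus Y$ is a null set. The set $Y$ is $G_\delta$ because $W^+_\varphi-W^-_\varphi$ is nonnegative and usc.

By Proposition 2, $W^-_{\varphi,h}$ is a subsolution and $W^+_{\varphi,h}$ is a supersolution in $\Omega=\{\varphi>-h\}\supset\operatorname{cl}G$. Moreover, $W^-_{\varphi,h}\le\psi\le W^+_{\varphi,h}$ on $\partial G$. Definition 2 and Proposition 4 therefore give, in $G$,
$$W^-_{\varphi,h}\le\underline u\le\overline u\le W^+_{\varphi,h},\qquad W^-_{\varphi,h}\le I_2^G\le I_1^G\le W^+_{\varphi,h}.$$
The outer functions are continuous, and their difference decreases to zero on $Y$. Together with Theorem 5, this proves 1 and 2.

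By Dini's theorem, the difference is at most $\eta/2$ on $C$ for some $h$. Proposition 4, applied to $W^\pm_{\varphi,h}$ with tolerance $\eta/2$, gives 3. ∎

**Remark 4.** For $k=\infty$, Sard's theorem shows that zero is a regular value of every $\varphi$ in a dense $G_\delta$ set. So the generic domains in Theorem 8 can be taken to have smooth boundary.

## 7 Conclusion

Under A1–A5, the two Perron solutions of the Dirichlet problem are the exact bounds for the feedback guarantees over all thickenings. Their equality at a position is necessary and sufficient for the value to exist there for every thickening. They agree everywhere when a minimax solution exists, and also under the opposite condition $(B^+)$. For a generic smooth domain they agree almost everywhere, with no condition on the dynamics at the boundary.

For one fixed thickening, the equality of the Perron solutions is sufficient but not necessary, as the Example shows. Theorem 8 also leaves a null set of positions untreated. We do not know whether, for a generic smooth domain, this set has Hausdorff dimension at most $d-1$.
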